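\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}

\title{Sharp bounds for coefficientwise restriction in linear semi-infinite optimization under objective-independent changes of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang's feasible method for linear semi-infinite programming makes the variables nonnegative, divides the index interval into $N$ cells, and bounds each coefficient function separately on each cell. We determine how much a good change of variables can improve it. Consider problems in $n$ variables with Lipschitz data, a bounded feasible set and a Slater point. Let $\kappa$ bound the Lipschitz constants of the feasible slack functions when the interval length and the Slater margin are normalized to one. For the best affine substitution with $M$ nonnegative variables, chosen independently of the objective, the worst-case relative error with exact coefficient minima has order
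\[
\min\Big\{1,\ \frac{\kappa}{N}\sqrt{\frac{n}{\ln(M/n)}}\Big\}.
\]
This holds for $\kappa\ge 20n$ and $2n\le M\le e^{\mu n}$, where $\mu>0$ is an absolute constant. The lower bound uses smooth data and allows the subdivision to depend on the objective. We also consider expansions of the constraint in $M$ arbitrary continuous functions fixed before the objective. For $2n\le M\le e^{\mu'\sqrt n}$, with $\mu'>0$ absolute, we give an example with $\kappa=20M^3$ on which relative error $1/2$ for all objectives requires $\Omega(\kappa\sqrt n/\ln M)$ cells.
\end{abstract}

\section{Introduction}
We consider linear semi-infinite programs of the form
\begin{equation}\label{LSIP}
\min_{x\in X}\ c^\top x\quad\text{s.t.}\quad g(x,y):=a(y)^\top x+a_0(y)\ge0\quad\forall y\in Y.\tag{LSIP}
\end{equation}
Here $X\subseteq\R^n$ is a polyhedron, $Y$ is a compact interval of length $|Y|$, and $a=(a_1,\dots,a_n)^\top$ and $a_0$ are Lipschitz continuous. We assume that the feasible set $F$ is bounded and that a point $\bar x\in X$ with $\sigma:=\min_Y g(\bar x,\cdot)>0$ is given. These data, without the objective $c$, form a \emph{system}. A system is \emph{$\kappa$-conditioned} if the slack function $g(x,\cdot)$ is Lipschitz with constant $\kappa\sigma/|Y|$ for every $x\in F$. This property is invariant under affine changes of coordinates.

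Theory and applications of \eqref{LSIP} are surveyed in \cite{GL,HK}. Discretization of $Y$ converges at known rates \cite{Still}, but its solutions may be infeasible. Feasible points can be obtained by interval extensions \cite{BGB}, by convexification or concavification of the lower level problem \cite{FS,WY}, or by tightening the right-hand side \cite{Mitsos}.

Wang \cite{Wang} proposed a feasible method tailored to the linear case. For $x\ge0$, it replaces the constraint on a cell $Y_k\subseteq Y$ by the single inequality
\begin{equation}\label{wang}
\sum_{i=1}^n x_i\min_{Y_k}a_i+\min_{Y_k}a_0\ge0 .
\end{equation}
The minima do not involve $x$. They are estimated from below, and the cells with active constraints are refined. The loss in \eqref{wang} is at most $(\sum_iL_ix_i+L_0)|Y_k|$, where $L_i$ is a Lipschitz constant of $a_i$.

This loss depends on the coordinates, because \eqref{wang} ignores cancellation between the coefficient functions. Two ways of making the variables nonnegative are suggested in \cite[Section 3.4]{Wang}: translation, and splitting each variable into two. One could equally use another basis, or many more than $2n$ variables. It is natural to hope that a suitable choice gives relative error $O(\kappa/N)$ with $N$ cells, as a tightened discretization does when $\kappa$ is known.

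We show that this is impossible if the change of variables is fixed before the objective, and we find the order of the loss. With $M$ nonnegative variables it is
\begin{equation}\label{D}
D=D(n,M):=\sqrt{\frac{n}{\ln(M/n)}} .
\end{equation}
More precisely, for $\kappa\ge20n$ and $2n\le M\le e^{\mu n}$, the best worst-case relative error has order $\min\{1,\kappa D/N\}$ (Corollary \ref{minimax}). Uniform subdivisions attain this order, and subdivisions adapted to the objective cannot improve it. In particular, a bounded loss requires exponentially many variables. We also allow rescaling of the constraint and expansion in $M$ arbitrary functions, again fixed before the objective. At constant accuracy, an example with $\kappa=20M^3$ then forces a loss of order $\sqrt n/\ln M$ for $2n\le M\le e^{\mu'\sqrt n}$ (Theorem \ref{dict}).

We know of no earlier lower bound of this kind for \eqref{wang}. Lower bounds for certified Lipschitz optimization \cite{BCG,Zhao} count evaluations of a single function and do not involve its expansion. The closest work concerns embeddings of $n$-dimensional normed spaces into $M$-dimensional spaces with a 1-unconditional basis. Figiel and Johnson \cite{FJ} used Kashin's subspaces of $\ell_\infty^{2n}$ as spaces with poor unconditional structure, and our first example is built on such a subspace. A theorem of Figiel, Johnson and Schechtman \cite[Theorem 21]{FJS}, read as a bound on the dimension, gives distortion $\Omega((n/\ln M)^{1/4})$. Barvinok's polytopes \cite{Barvinok} give distortion $O(\sqrt{n/k})$ for $M$ of order $n^k$. Our arguments show that the worst-case distortion has order $D$ for $2n\le M\le e^{\mu n}$.

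Our second example is related to Pisier's work on subspaces of quotients of Banach lattices \cite{Pisier78}. Litvak, Rudelson and Tomczak-Jaegermann \cite{LRT} constructed convex bodies that are far from all projections of sections of a simplex of moderate dimension. Corollary \ref{bodies} extends this conclusion, with a larger logarithmic factor, to all unconditional bodies. That class is too large for their counting argument to apply directly \cite{Rudelson}.

Section 2 defines the restricted problems and constructs an optimal substitution. Section 3 proves the lower bounds. Section 4 examines the filter design constraint from \cite{Wang}, and Section 5 concludes. Three lemmas are proved in the appendices.

\section{Restriction after a change of variables}
We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball in $\R^n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

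\subsection{Construction of the restricted regions}
A \emph{subdivision} $T$ cuts $Y$ into consecutive closed cells $Y_1,\dots,Y_N$ of positive length. For continuous functions $b_j$ and numbers $z_j\ge0$, the constraint $\sum_jz_jb_j\ge0$ on $Y$ is implied by
\begin{equation}\label{restr}
\sum_j z_j\min_{Y_k}b_j\ge0,\qquad k=1,\dots,N .
\end{equation}

\begin{definition}
A \emph{substitution of size $M$} is a list $V=(v_0,\dots,v_M)$ of vectors in $\R^n$. Put $b_0=g(v_0,\cdot)$ and $b_j=a(\cdot)^\top v_j$ for $j\ge1$. The region $F(V,T)$ consists of the points $x=\sum_{j=0}^Mz_jv_j\in X$ for which $z_0=1$, $z\ge0$ and \eqref{restr} holds.
\end{definition}

Translation and splitting are substitutions of sizes $n$ and $2n$. The next definition also covers expansions in functions outside the span of the data, such as splines.

\begin{definition}
A \emph{dictionary of size $M$} is a list $\mathcal B=(\phi;b_1,\dots,b_M)$ of continuous functions on $Y$ with $\phi>0$. The region $F(\mathcal B,T)$ consists of the points $x\in X$ for which some $z\ge0$ satisfies \eqref{restr} and
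\[
\phi(y)g(x,y)=\sum_{j=1}^Mz_jb_j(y)\qquad\forall y\in Y .
\]
\end{definition}

Both kinds of region are contained in $F$. Replacing the minima in \eqref{restr} by lower estimates can only shrink them. Hence our lower bounds apply to the interval and concavification variants in \cite{Wang}, under any refinement rule.

Let $v^*=\min_Fc^\top x$. We consider only objectives with $c^\top\bar x>v^*$, and define the relative error of a region $F'\subseteq F$ by
\[
\err(c,F')=\min\Big\{1,\ \frac{\inf_{F'}c^\top x-v^*}{c^\top\bar x-v^*}\Big\},\qquad \inf\emptyset=+\infty .
\]

\subsection{Construction of an optimal substitution}
We use Kashin's splitting theorem \cite{Kashin}; see also \cite[Chapter 6]{Pisier}. It gives an absolute constant $K\ge1$ and, for every $n$, an $n$-dimensional subspace $H\subseteq\R^{2n}$ such that
\begin{equation}\label{kashin}
\sqrt{2n}\,|h|\le K\|h\|_1\qquad\forall h\in H\cup H^\perp .
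\end{equation}
Fix a $2n\times n$ matrix $U$ whose columns are an orthonormal basis of $H$. Denote its rows by $f_1^\top,\dots,f_{2n}^\top$.

The following lemma expands every vector with little cancellation in all directions at once. Its proof is in the appendices.

\begin{lemma}\label{frame}
For $M\ge2n$ there are nonzero vectors $\tilde v_1,\dots,\tilde v_M\in\R^n$ such that every $x\in\R^n$ can be written as $x=\sum_jz_j\tilde v_j$ with $z\ge0$ and
\[
\sum_{j=1}^Mz_j|u^\top\tilde v_j|\le|u^\top x|+\frac{4K|u||x|}{\sqrt{\ln(M/n)}}\qquad\forall u\in\R^n .
\]
\end{lemma}

\begin{theorem}\label{upper}
Let $2n\le M\le e^n$. Every $\kappa$-conditioned system in $n$ variables has a substitution $V$ of size $M$ with the following property. For every $N$ and every objective $c$, the uniform subdivision $T$ with $N$ cells satisfies
\[
\err(c,F(V,T))\le 11K\,\frac{\kappa D}{N}.
\]
\end{theorem}
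\begin{proof}
Put $L=\kappa\sigma/|Y|$, and let $\mathcal K$ be the convex hull of $\pm(F-\bar x)$. By John's theorem \cite[Chapter 3]{Pisier}, some $n\times n$ matrix $P$ satisfies $PB\subseteq\mathcal K\subseteq\sqrt n\,PB$. At almost every $y$, all coefficient functions are differentiable. At such a point $|a'(y)^\top(x-\bar x)|\le2L$ for all $x\in F$, and therefore $|P^\top a'(y)|\le2L$.

Take $v_0=\bar x$ and $v_j=P\tilde v_j$. Write $x\in F$ as $\bar x+P\xi$ with $|\xi|\le\sqrt n$, and expand $\xi$ by Lemma \ref{frame}. Taking $u=P^\top a'(y)$ and using $D\ge1$, we obtain
\[
\sum_{j=0}^Mz_j|b_j'(y)|\le L+2L+8KDL\le11KDL\qquad\text{for almost every }y .
\]
For $y\in Y_k$ we have $\min_{Y_k}b_j\ge b_j(y)-\int_{Y_k}|b_j'|$. With $\epsilon=11K\kappa D/N$, this gives
\[
\sum_{j=0}^Mz_j\min_{Y_k}b_j\ge g(x,y)-\epsilon\sigma .
\]
We may assume $\epsilon<1$. Every point of $\bar x+(1-\epsilon)(F-\bar x)$ has slack at least $\epsilon\sigma$, so it lies in $F(V,T)$. The error is thus at most $\epsilon$.
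\end{proof}

\section{Lower bounds}
For a closed interval $J\subseteq Y$ of positive length, let $N_J$ be the number of cells that meet its interior. For $m$ intervals with disjoint interiors, these numbers add up to at most $N+m$. The following lemma limits the variation of the individual terms in any expansion that satisfies \eqref{restr}.

\begin{lemma}\label{osc}
Assume that $z\ge0$ satisfies \eqref{restr}, and put $\Psi=\sum_jz_jb_j$. Then
\[
\sum_jz_j|b_j(y)-b_j(y')|\le2N_J\max_J\Psi\qquad\forall y,y'\in J .
\]
\end{lemma}
\begin{proof}
If $y$ and $y'$ lie in one cell $Y_k$, then $|b_j(y)-b_j(y')|\le b_j(y)+b_j(y')-2\min_{Y_k}b_j$. By \eqref{restr}, the weighted sum is at most $\Psi(y)+\Psi(y')$. In general, insert the subdivision points between $y$ and $y'$ and use the triangle inequality.
\end{proof}

Both examples come from one construction. Take pairs $(u_k,u_k')$, $k=1,\dots,m$, of vectors that together span $\R^n$. The $k$th \emph{quadrilateral} is the path $u_k,u_k',-u_k,-u_k',u_k$. Join the quadrilaterals by segments from $u_k$ to $u_{k+1}$, where $u_{m+1}=u_1$. This gives a closed path with $5m$ segments.

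Fix a nondecreasing $C^\infty$ function $\psi$ on $[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and has $\psi'\le2$. Traverse each segment $[p,q]$ in unit time as $p+\psi(t)(q-p)$. We obtain a $C^\infty$ curve $\gamma$ and the system
\begin{equation}\label{system}
g(x,y)=1-\gamma(y)^\top x,\qquad Y=[0,5m],\qquad X=\R^n,\qquad\bar x=0 .
\end{equation}
Its feasible set is
\[
F=\{x:\ |u_k^\top x|\le1,\ |u_k'^\top x|\le1,\ k=1,\dots,m\}.
\]
Every feasible slack function takes values in $[0,2]$ and is $4$-Lipschitz. Since $\sigma=1$, the system is $20m$-conditioned.

\subsection{Lower bound for substitutions}
In this subsection we take $m=n$, $u_k=f_{2k-1}$ and $u_k'=f_{2k}$. Then $F=\{x:\|Ux\|_\infty\le1\}$. A side of the $k$th quadrilateral has the form $s=[p_s,q_s]$ with $p_s=\pm u_k$ and $q_s=\pm u_k'$. We say that $s$ \emph{detects} a vector $v$ if
\[
|(p_s-q_s)^\top v|\ge\frac{|v|}{K\sqrt{2n}} .
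\]
We need an objective that has small correlation with every vector of the substitution, while its active sides detect all these vectors. The next lemma, proved in the appendices, supplies it.

\begin{lemma}\label{objective}
There are absolute constants $\eta,\beta,\mu\in(0,1)$ with the following property. Let $2n\le M\le e^{\mu n}$ and $v_0,\dots,v_M\in\R^n$. Then there are a set $S$ of sides of distinct quadrilaterals and weights $\lambda_s\ge0$ such that $w=\sum_{s\in S}\lambda_s(p_s+q_s)$ and $\Lambda=\sum_{s\in S}\lambda_s$ satisfy:
\begin{itemize}
\item[(1)] each $v_j$ is detected by at least $3\eta n$ sides $s\in S$ with $\lambda_s\ge\beta$;
\item[(2)] $|w^\top v_j|\le4\sqrt n\,|v_j|/D$ for $j=0,\dots,M$;
\item[(3)] $\max_Fw^\top x=2\Lambda$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{lower}
For every $n$ and every $\kappa\ge20n$ there is a $\kappa$-conditioned system in $n$ variables, with $C^\infty$ data, that has the following property. For each substitution $V$ of size $M$, where $2n\le M\le e^{\mu n}$, there is an objective $c$ such that
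\[
\err(c,F(V,T))\gtrsim\min\Big\{1,\frac{\kappa D}{N}\Big\}
\]
for every $N$ and every subdivision $T$ with $N$ cells.
\end{theorem}
\begin{proof}
Consider first the system \eqref{system}. Apply Lemma \ref{objective} to $V$ and put $c=-w$. Let $x=\sum_jz_jv_j\in F(V,T)$, with $z$ satisfying \eqref{restr}, and write $w^\top x=2\Lambda(1-\epsilon)$. By (3), it suffices to bound $\epsilon$ from below.

For $s\in S$ put $\Delta_s=(1-p_s^\top x)+(1-q_s^\top x)$. Both terms are nonnegative, so $g(x,\cdot)\le\Delta_s$ on the parameter interval of $s$. Let $N_s$ be the number of cells meeting the interior of this interval. Lemma \ref{osc} gives
\begin{equation}\label{side}
\sum_{j=0}^Mz_j|(p_s-q_s)^\top v_j|\le2N_s\Delta_s .
\end{equation}
Moreover, $\sum_s\lambda_s\Delta_s=2\Lambda\epsilon$ and $\sum_sN_s\le N+n$.

Call $s\in S$ good if $\lambda_s\ge\beta$ and $N_s\le(N+n)/(\eta n)$. At most $\eta n$ sides violate the second condition. By (1), each $v_j$ is therefore detected by at least $2\eta n$ good sides. Summing \eqref{side} over the good sides yields
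\[
\frac{\eta\sqrt{2n}}{K}\sum_jz_j|v_j|\le\frac{4(N+n)\Lambda\epsilon}{\eta\beta n}.
\]
On the other hand, (2) gives $2\Lambda(1-\epsilon)\le(4\sqrt n/D)\sum_jz_j|v_j|$. Since $\Lambda>0$, these inequalities imply
\[
\epsilon\ge(1-\epsilon)\,\frac{\eta^2\beta}{4\sqrt2K}\cdot\frac{Dn}{N+n}.
\]
Consequently
\begin{equation}\label{onelap}
\epsilon\gtrsim\min\Big\{1,\frac{Dn}{N+n}\Big\}.
\end{equation}

Now traverse the closed curve $R=\lfloor\kappa/(20n)\rfloor$ times. The resulting system is $\kappa$-conditioned and has the same feasible set. For any subdivision with $N$ cells, the parameter interval $J$ of some traversal has $N_J\le N/R+1$. Intersecting these cells with $J$ preserves \eqref{restr}, so \eqref{onelap} applies with $N_J$ in place of $N$. As $D\ge1$ and $Rn\ge\kappa/40$, we conclude that
\[
\epsilon\gtrsim\min\Big\{1,\frac{Dn}{N/R+2n}\Big\}\gtrsim\min\Big\{1,\frac{\kappa D}{N}\Big\}.\qedhere
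\]
\end{proof}

Theorems \ref{upper} and \ref{lower} together determine the best possible error.

\begin{corollary}\label{minimax}
Let $2n\le M\le e^{\mu n}$, $\kappa\ge20n$ and $N\ge1$. Then
\[
\sup_{\rm systems}\ \inf_V\ \sup_c\ \inf_T\ \err(c,F(V,T))\asymp\min\Big\{1,\ \frac\kappa N\sqrt{\frac n{\ln(M/n)}}\Big\}.
\]
Here the systems are $\kappa$-conditioned and have $n$ variables, $V$ has size $M$, and $T$ has $N$ cells.
\end{corollary}

\subsection{Lower bound for dictionaries}
The feasible set above has at most $4n$ facets, and a dictionary can exploit this. We now use many more quadrilaterals than dictionary elements. Throughout this subsection, $M\ge2n\ge4$ and $m=M^3$.

Let $G$ be a standard Gaussian vector in $\R^n$. The Gaussian width of a nonempty bounded set $Z$ is $\omega(Z)=\E\sup_{x\in Z}G^\top x$. For a linear subspace $W\subseteq\R^M\times\R^n$, define
\begin{align*}
h_W(u)&=\max\{u^\top\xi:\ (\zeta,\xi)\in W,\ \|\zeta\|_\infty\le1,\ |\xi|\le1\},\\
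\tilde h_W(u,u')&=\min_\theta h_W(u\cos\theta+u'\sin\theta).
\end{align*}
Both functions are $1$-Lipschitz, and $h_W$ is a seminorm. We fix pairs as in the following lemma, whose proof is in the appendices.

\begin{lemma}\label{pairs}
There are pairs $(u_k,u_k')$, $k=1,\dots,m$, such that:
\begin{itemize}
\item[(1)] $F\subseteq2B$ and $\omega(F)\gtrsim\sqrt{n/\ln M}$;
\item[(2)] $\E h_W(G)\le26+\frac1m\sum_k\tilde h_W(u_k,u_k')$ for every subspace $W\subseteq\R^M\times\R^n$.
\end{itemize}
\end{lemma}

Part (2) concerns expansions whose coefficients are bounded individually, whereas Lemma \ref{osc} bounds only a weighted sum. We pass from one to the other by Beckner's inequality \cite{Beckner}. Let $f$ be a square-integrable function of $G$, with Hermite components $f^{(l)}$ of degree $l$. For $1<p\le2$, $1/p+1/q=1$ and $\rho=\sqrt{p-1}$, the inequality states that
\begin{equation}\label{beckner}
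\Big\|\sum_{l\ge0}(\mathrm i\rho)^lf^{(l)}\Big\|_{L^q}\le\|f\|_{L^p}.
\end{equation}

\begin{lemma}\label{width}
Let $\Gamma\in\R^{M\times m}$, $\nu\in\R^m$ and $A\ge1$. For each $k$, let $d_k$ be a point on the $k$th quadrilateral. Let $Z$ be the set of $x\in F$ for which some $z\in\R^M$ satisfies
\begin{equation}\label{factor}
\sum_jz_j\Gamma_{jk}=d_k^\top x+\nu_k\quad(k=1,\dots,m),\qquad\frac1m\sum_{j,k}|z_j||\Gamma_{jk}|\le A .
\end{equation}
If $Z$ is nonempty, then $\omega(Z)\le155A\sqrt{\ln M}$.
\end{lemma}
\begin{proof}
Rescale each nonzero row of $\Gamma$ so that $\frac1m\sum_k|\Gamma_{jk}|=1$, and require $z_j=0$ for the zero rows. This does not change $Z$. The admissible pairs $(z,x)$ now form a polytope on which $\|z\|_1\le A$. Order its vertices, and let $(z(G),x(G))$ be the first one that maximizes $G^\top x$.

Take $q=1+\ln M\ge2$ in \eqref{beckner}. Then $\rho=(\ln M)^{-1/2}$ and $M^{1/q}\le e$. Put $t_j=\|z_j(G)\|_{L^p}$. H\"older's inequality gives
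\[
\sum_jt_j\le M^{1/q}\big(\E\|z(G)\|_p^p\big)^{1/p}\le eA .
\]
For real $f$, let $\mathcal Sf$ be the imaginary part of the sum in \eqref{beckner}. The operator $\mathcal S$ is linear, annihilates constants, contracts $L^2$, and multiplies the component of degree one by $\rho$. Define $\xi=\mathcal Sx$ coordinatewise and $\zeta_j=\mathcal Sz_j/t_j$, with $\zeta_j=0$ if $t_j=0$. Applying $\mathcal S$ to the equations in \eqref{factor} shows that $(\zeta,\xi)$ lies almost surely in the subspace
\[
W=\Big\{(\zeta,\xi):\ \sum_jt_j\zeta_j\Gamma_{jk}=d_k^\top\xi,\ k=1,\dots,m\Big\}.
\]

For this subspace $h_W(d_k)\le\sum_jt_j|\Gamma_{jk}|$, so $\frac1m\sum_kh_W(d_k)\le eA$. Since $d_k=\alpha u_k+\alpha'u_k'$ with $|\alpha|+|\alpha'|=1$, we have $\tilde h_W(u_k,u_k')\le\sqrt2\,h_W(d_k)$. Lemma \ref{pairs} now gives $\E h_W(G)\le26+4A$. A $1$-Lipschitz function of $G$ has variance at most one, and hence
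\[
\|h_W(G)\|_{L^2}\le27+4A\le31A .
\]

Put $\tau=\|\zeta\|_\infty+|\xi|$. By \eqref{beckner}, $\E\|\zeta\|_\infty^q\le\sum_j\E|\zeta_j|^q\le M$. Also $\E|\xi|^2\le\E|x(G)|^2\le4$. Thus $\|\tau\|_{L^2}\le e+2\le5$. The definition of $h_W$ gives $G^\top\xi\le\tau h_W(G)$, so
\[
\rho\,\omega(Z)=\E\,G^\top\xi\le\|\tau\|_{L^2}\|h_W(G)\|_{L^2}\le155A .\qedhere
\]
\end{proof}

\begin{theorem}\label{dict}
There are absolute constants $C,\mu'>0$ such that the following holds. Let $M\ge2n\ge4$ and $\kappa=20M^3$. There is a $\kappa$-conditioned system in $n$ variables, with $C^\infty$ data, such that for every dictionary $\mathcal B$ of size $M$ and every $N$, some objective $c$ satisfies
\[
\err(c,F(\mathcal B,T))\ge1-C\,\frac{\ln M}{\sqrt n}\Big(1+\frac N\kappa\Big)
\]
for all subdivisions $T$ with $N$ cells. In particular, if $M\le e^{\mu'\sqrt n}$, then error at most $1/2$ for all objectives requires $N\gtrsim\kappa\sqrt n/\ln M$.
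\end{theorem}
\begin{proof}
Use \eqref{system} with the pairs of Lemma \ref{pairs}. Let $J_k$ be the parameter interval of the $k$th quadrilateral. Choose $y_k\in J_k$ maximizing $\phi$, and choose $y_k'\in J_k$ with $\gamma(y_k')=-\gamma(y_k)$. Put
\[
d_k=\gamma(y_k),\qquad
\Gamma_{jk}=\frac{b_j(y_k')-b_j(y_k)}{\phi(y_k')+\phi(y_k)},\qquad
\nu_k=\frac{\phi(y_k')-\phi(y_k)}{\phi(y_k')+\phi(y_k)} .
\]
These quantities do not depend on the subdivision.

Let $x\in F(\mathcal B,T)$, with coefficient vector $z$. Subtracting the expansions of $\phi g(x,\cdot)$ at $y_k'$ and $y_k$ gives the equations in \eqref{factor}. Since $\phi g(x,\cdot)\le2\phi(y_k)$ on $J_k$, Lemma \ref{osc} gives $\sum_jz_j|\Gamma_{jk}|\le4N_{J_k}$. So \eqref{factor} holds with $A=4(1+N/m)$.

Hence all regions $F(\mathcal B,T)$ with $N$ cells lie in the one set $Z$ of Lemma \ref{width}. If $Z$ is empty, the error is $1$. Otherwise Lemmas \ref{pairs} and \ref{width} give
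\[
\omega(Z)\le\vartheta\,\omega(F),\qquad\vartheta=C\,\frac{\ln M}{\sqrt n}\Big(1+\frac N\kappa\Big).
\]
Thus some $w\ne0$ has $\sup_Zw^\top x\le\vartheta\max_Fw^\top x$, and we take $c=-w$. The last assertion follows with $\mu'=1/(4C)$.
\end{proof}

\subsection{Consequences for convex bodies}
A convex body $\mathcal U\subseteq\R^M$ is \emph{unconditional} if it is invariant under changes of sign of the coordinates. We call a symmetric convex body $\mathcal K\subseteq\R^n$ a \emph{$\Delta$-image} of a set $\mathcal U$ if $\mathcal K\subseteq Q\mathcal U\subseteq\Delta\mathcal K$ for some linear map $Q$. By duality, part (1) below is the statement on distortion made in the introduction.

\begin{corollary}\label{bodies}
(1) Let $2n\le M\le e^{\mu n}$. Every symmetric convex body in $\R^n$ is a $5KD$-image of an unconditional body in $\R^M$. For some body, every such representation requires $\Delta\gtrsim D$.

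(2) Let $M\ge2n\ge4$. There is a symmetric convex body in $\R^n$ that is a $\Delta$-image of a central section of an unconditional body in $\R^M$ only if $\Delta\gtrsim\sqrt n/\ln M$.
\end{corollary}
\begin{proof}
(1) By John's theorem we may assume $B\subseteq\mathcal K\subseteq\sqrt nB$. Let $Qz=\sum_jz_j\tilde v_j$, and let $\mathcal U$ consist of the $z$ with $\sum_j|z_j||u^\top\tilde v_j|\le5KD$ for all $u$ in the polar of $\mathcal K$. Then $Q\mathcal U\subseteq5KD\,\mathcal K$, and Lemma \ref{frame} gives $\mathcal K\subseteq Q\mathcal U$.

For the lower bound take $\mathcal K=\{x:\|Ux\|_\infty\le1\}$, and let $v_1,\dots,v_M$ be the columns of $Q$. For $z\in\mathcal U$, unconditionality gives $\sum_j|z_j||f_i^\top v_j|\le\Delta$ for every $i$. Summing over $i$ and using \eqref{kashin}, we get $\sum_j|z_j||v_j|\le K\sqrt{2n}\,\Delta$. Lemma \ref{objective}, with $v_0=0$, then yields $6\eta\beta n\le2\Lambda\le4\sqrt2Kn\Delta/D$.

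(2) Take the body $F$ of Lemma \ref{pairs}, and suppose that $F\subseteq Q(\mathcal U\cap E)\subseteq\Delta F$ for a subspace $E$. By the Hahn--Banach theorem, the functional $z\mapsto u_k^\top Qz$ on $E$ has an extension $z\mapsto\sum_jz_j\Gamma_{jk}$ that is bounded by $\Delta$ on $\mathcal U$. Unconditionality gives $\sum_j|z_j||\Gamma_{jk}|\le\Delta$ on $\mathcal U$. So $Z=F$ in Lemma \ref{width}, with $d_k=u_k$, $\nu=0$ and $A=\Delta$. The claim follows from Lemma \ref{pairs}(1).
\end{proof}

The lower bound in (1) can also be derived from \eqref{kashin} and the volume estimates of \cite{CP,Gluskin}, and may be familiar to specialists.

\subsection{Remarks}
The factor $D$ is caused by bounding the terms separately. Suppose that $\kappa>0$ and $\sigma$ are known and that $N\ge\kappa$. Let $F'$ consist of the $x\in X$ with $g(x,y)\ge\kappa\sigma/N$ at the midpoints of $N$ equal cells. Every point of $F'\cap F$ has slack at least $\kappa\sigma/(2N)$ on all of $Y$. Thus $F'\cap F$ is open and closed in the convex set $F'$ and contains $\bar x$, so $F'\subseteq F$. Since $F'$ contains $\bar x+(1-\kappa/N)(F-\bar x)$, its error is at most $\kappa/N$.

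Some independence from the objective is necessary for a lower bound. If $v_0$ is an optimal solution, one cell gives error zero. However, the conclusions of Lemma \ref{objective} are invariant under rescaling each $v_j$. Theorem \ref{lower} therefore also covers methods that see $c$ and then select their substitution from multiples of $M$ vectors fixed in advance.

The assumption $\kappa\ge20n$ is mild when $X=\R^n$ and $n\ge2$. Choose a nonzero direction orthogonal to $a(y)$ at the midpoints of $n-1$ equal cells, and move from $\bar x$ along it until the slack has a zero. The slack at the midpoints is still at least $\sigma$, which forces $\kappa\ge2(n-1)$.

Finally, our examples can be translated into the nonnegative orthant. The lower bounds thus hold for the standard form $X=\R^n_+$ used in \cite{Wang}.

\section{An example from filter design}
After rescaling the index, Problems 6--8 of \cite{Wang} share the constraint
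\[
g(x,y)=1+2\sum_{i=1}^nx_i\cos((2i-1)y)\ge0\qquad\forall y\in[0,\pi],
\]
with $n=10$. We let $n\ge2$ be a power of two, and take $X=\R^n$ and $\bar x=0$. Since $g(x,\pi-y)=2-g(x,y)$, feasible slack functions take values in $[0,2]$. By Bernstein's inequality the system is $2\pi n$-conditioned. We show that splitting loses a factor of order $\sqrt n$ here, while a small dictionary loses only a constant.

\medskip\noindent\textbf{Splitting.}
The new coefficient functions are $b=\pm2\cos ky$ with $k=2i-1$. We have $|b'|\ge k$ on $k$ intervals of total length $2\pi/3$. A subdivision cuts them into at most $N+k$ pieces. On a piece of length $h$, the integral of $b$ minus its cellwise minimum is at least $kh^2/2$. The integral over $Y$ is therefore at least $2\pi^2k/(9(N+k))$. By \eqref{restr}, the $z$-weighted sum of these integrals is at most $\int_Yg(x,\cdot)=\pi$. Hence every point of the restricted region satisfies
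\[
\sum_{i>n/2}|x_i|\le\frac32\Big(1+\frac Nn\Big).
\]
There are Rudin--Shapiro signs $r_i=\pm1$, $n/2<i\le n$, with $|\sum_ir_i\zeta^i|\le\sqrt n$ for all complex $|\zeta|=1$ \cite{Rudin}. Put $r_i=0$ for $i\le n/2$. Then $x=r/(2\sqrt n)$ is feasible and $r^\top x=\sqrt n/4$. For $c=-r$, error at most $1/2$ thus requires $N\ge n^{3/2}/12-n$, whatever the subdivision.

\medskip\noindent\textbf{A dictionary of size $6n$.}
Let $\Phi_d(y)=\sum_{|k|<d}(1-|k|/d)e^{\mathrm iky}\ge0$ be the Fej\'er kernel. Put $M=6n$, $y_j=2\pi j/M$ and $\phi=1$, and use the de la Vall\'ee Poussin kernels
\[
b_j(y)=\frac1M(2\Phi_{4n}-\Phi_{2n})(y-y_j).
\]
Averaging over the nodes is exact for trigonometric polynomials of degree less than $M$. It follows that $g(x,\cdot)=\sum_jg(x,y_j)b_j$ and $\sum_j|b_j|\le3$. Bernstein's inequality, applied to all signed sums of the $b_j$, gives $\sum_j|b_j'|\le12n$. For $x\in F$ the coefficients $g(x,y_j)$ lie in $[0,2]$. As in the proof of Theorem \ref{upper}, a uniform subdivision then has error at most $24\pi n/N$ for every objective. Theorem \ref{dict} shows that such an improvement is not available for all systems.

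\section{Conclusion}
For substitutions chosen independently of the objective, coefficientwise restriction has optimal worst-case error of order $\min\{1,\kappa D/N\}$ in the range of Corollary \ref{minimax}. Tighter estimates of the coefficient minima and better refinement rules cannot improve this order.

For dictionaries our result is less complete. The lower bound concerns constant accuracy and systems with $\kappa$ polynomially larger than $M$, and a gap remains between $\sqrt n/\ln M$ and $\sqrt{n/\ln(M/n)}$. Both hard examples are nonconstructive. The constants have not been optimized, so the results describe growth with the dimension and do not predict performance on small test problems.

\section{Appendices}
\noindent\textbf{Proof of Lemma \ref{frame}}\medskip

If $M<16n$, take the signed coordinate vectors and use $\sum_i|x_i||u_i|\le|x||u|$. Here and below we discard zero vectors and repeat others to obtain exactly $M$ vectors.

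For $M\ge16n$ we round and subsample the coefficients of a Kashin representation \cite{LV}. This device was used for distributed mean estimation in \cite{CKO}. We choose the samples by an expander, which keeps the list of vectors short.

Put $r=\lfloor\log_2(M/(2n))\rfloor$, so that $r\ge3$ and $r\ge\frac12\ln(M/n)$. By \cite[Theorem 1.1]{MSS} there are permutations $\pi_1,\dots,\pi_r$ of $\{1,\dots,2n\}$ such that the operator $(\Pi h)_l=\sum_th_{\pi_t(l)}$ has norm at most $2\sqrt r$ on the vectors with coordinate sum zero. Our list consists of the $2n\cdot2^r\le M$ vectors
\[
\tilde v_{l,\varepsilon}=\sum_{t=1}^r\varepsilon_tf_{\pi_t(l)},\qquad 1\le l\le2n,\quad\varepsilon\in\{-1,1\}^r .
\]

Let $x\ne0$ and put $\theta=K|x|/\sqrt{2n}$. Linear programming duality and \eqref{kashin} give
\[
\min\{\|\alpha\|_\infty:U^\top\alpha=x\}=\max\{x^\top u:\|Uu\|_1\le1\}\le\theta .
\]
Fix a minimizer $\alpha$. Choose $l$ uniformly at random and, given $l$, choose independent signs $\varepsilon_t$ with means $\alpha_{\pi_t(l)}/\theta$. The random vector $\Xi=(2n\theta/r)\tilde v_{l,\varepsilon}$ has mean $\sum_i\alpha_if_i=x$. Let $z_{l,\varepsilon}$ be $2n\theta/r$ times the probability of $(l,\varepsilon)$. Then
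\[
x=\sum z_{l,\varepsilon}\tilde v_{l,\varepsilon},\qquad
\sum z_{l,\varepsilon}|u^\top\tilde v_{l,\varepsilon}|=\E|u^\top\Xi|\le|u^\top x|+\sqrt{\operatorname{Var}(u^\top\Xi)} .
\]

To estimate the variance, put $h_i=\alpha_if_i^\top u$. Then $|h|\le\theta|u|$ and $\E(u^\top\Xi\mid l)=(2n/r)(\Pi h)_l$. The operator $\Pi$ preserves the constant vectors and their orthogonal complement. Hence
\[
\operatorname{Var}\E(u^\top\Xi\mid l)\le\frac{2n}{r^2}\cdot4r\,\theta^2|u|^2=\frac{4K^2|x|^2|u|^2}{r}.
\]
Independence of the signs gives
\[
\E\operatorname{Var}(u^\top\Xi\mid l)\le\Big(\frac{2n\theta}r\Big)^2\frac r{2n}|u|^2=\frac{K^2|x|^2|u|^2}r .
\]
The total variance is at most $10K^2|x|^2|u|^2/\ln(M/n)$, as required.\hfill$\square$

\bigskip\noindent\textbf{Proof of Lemma \ref{objective}}\medskip

Put $\delta=1/(8K^2)$, $\eta=\delta^2/8$, $\mu=\eta/2$ and $\beta=e^{-2/\eta}$. The assumption $2n\le M\le e^{\mu n}$ implies $n\ge2$ and $M\ge4$.

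\emph{Choice of the sides.} For $v\ne0$ put $r_k=|u_k^\top v|+|u_k'^\top v|$. Then $\sum_kr_k^2\le2|v|^2$, and \eqref{kashin} gives $\sum_kr_k\ge\sqrt{2n}\,|v|/K$. The terms smaller than $|v|/(K\sqrt{2n})$ contribute at most half of this lower bound. By the Cauchy--Schwarz inequality there are at least $n/(4K^2)=2\delta n$ other terms. For each of them, one of the sides $[u_k,u_k']$ and $[u_k,-u_k']$ detects $v$. This conclusion is trivial for $v=0$.

Independently for each $k$, put one of these two sides into $S$, each with probability $\delta/2$, or neither with probability $1-\delta$. The number of sides in $S$ that detect $v_j$ is a sum of independent indicators with mean at least $\delta^2n=8\eta n$. By Chernoff's bound it is less than $4\eta n$ with probability at most $e^{-\eta n}\le M^{-2}$. By Markov's inequality, $|S|>2\delta n$ has probability at most $1/2$. Since $(M+1)M^{-2}<1/2$, we can fix $S$ with $|S|\le2\delta n$ such that every $v_j$ is detected by at least $4\eta n$ of its sides.

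\emph{Choice of the weights.} Let the $\lambda_s$ be independent standard Gaussian variables, and put $t=2\sqrt{\ln(4M/n)}$. Then $t\le4\sqrt{\ln(M/n)}=4\sqrt n/D$. Each $w^\top v_j$ is a centered Gaussian variable with variance at most $2|v_j|^2$. Thus $|w^\top v_j|>t|v_j|$ has probability at most $e^{-t^2/4}=n/(4M)$.

As in \cite{Gluskin}, we use \v{S}id\'ak's inequality \cite{Sidak}: the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. It shows that (2) holds with probability at least
\[
\Big(1-\frac n{4M}\Big)^{M+1}\ge e^{-n}.
\]
The probability that at least $\eta n$ weights satisfy $|\lambda_s|<\beta$ is at most $2^n\beta^{\eta n}<e^{-n}$. So there are weights satisfying (2) of which fewer than $\eta n$ have modulus below $\beta$. Whenever $\lambda_s<0$, replace $s$ by the opposite side and $\lambda_s$ by $-\lambda_s$. This changes neither $w$ nor the detected vectors. Now (1) and (2) hold.

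\emph{The optimal value.} We use the null space argument of \cite{KT}. We have $w=U^\top\alpha$, where $\|\alpha\|_1=2\Lambda$ and the support $I$ of $\alpha$ has at most $4\delta n=n/(2K^2)$ elements. For $h\in H^\perp$, \eqref{kashin} gives
\[
\sum_{i\in I}|h_i|\le\sqrt{|I|}\,|h|\le\tfrac12\|h\|_1 .
\]
Hence $\|\alpha+h\|_1\ge\|\alpha\|_1$. By linear programming duality,
\[
\max\{\alpha^\top Ux:\|Ux\|_\infty\le1\}=\min_{h\in H^\perp}\|\alpha+h\|_1=2\Lambda ,
\]
which is (3).\hfill$\square$

\bigskip\noindent\textbf{Proof of Lemma \ref{pairs}}\medskip

Let all $u_k,u_k'$ be independent standard Gaussian vectors, and put $\|x\|=\max_k\max\{|u_k^\top x|,|u_k'^\top x|\}$. Consider the three events
\begin{gather*}
\Big\|\frac1m\sum_ku_ku_k^\top-I\Big\|_{\rm op}\le\frac34,\qquad
\E_G\|G\|\le4\sqrt{2n\ln(4m)},\\
\frac1m\sum_k(|u_k|+|u_k'|)\le8\sqrt n .
\end{gather*}
The squared Frobenius norm of the matrix in the first event has mean $(n^2+n)/m\le1/8$. The means of the other two left-hand sides are at most $\sqrt{2n\ln(4m)}$ and $2\sqrt n$. By Markov's inequality the events fail with probabilities at most $2/9$, $1/4$ and $1/4$. So all three hold with probability greater than $1/4$.

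The first event gives $\|x\|\ge|x|/2$, that is, $F\subseteq2B$. Since $G/\|G\|\in F$, the second event and the Cauchy--Schwarz inequality give
\[
\omega(F)\ge\E_G\frac{|G|^2}{\|G\|}\ge\frac{(\E|G|)^2}{\E_G\|G\|}\gtrsim\sqrt{\frac n{\ln M}} .
\]
This is (1).

For (2), we first use the rotation argument of Maurey and Pisier \cite[Chapter 4]{Pisier}. Let $G'$ be an independent copy of $G$, and put $G_\theta=G\cos\theta+G'\sin\theta$. The derivative $\dot G_\theta$ is a standard Gaussian vector independent of $G_\theta$. For a smooth $1$-Lipschitz function $h$, therefore,
\[
\E\Big(h(G)-\min_{0\le\theta\le\pi}h(G_\theta)\Big)\le\int_0^\pi\E|\nabla h(G_\theta)^\top\dot G_\theta|\,d\theta\le\pi .
\]
By mollification this holds for the even function $h_W$. Thus
\begin{equation}\label{rotation}
\E h_W(G)\le\E\tilde h_W(G,G')+\pi .
\end{equation}

Next we discretize the subspaces, as in \cite{LRT}. Put $\ell=M+n\le2M$ and $\mathcal C=[-1,1]^M\times B$. This body contains the Euclidean unit ball of $\R^\ell$ and lies in the ball of radius $\sqrt\ell$. Suppose that the orthogonal projections onto $W$ and $W'$ differ by at most $1/\ell$ in operator norm. Projecting a point of $W\cap\mathcal C$ onto $W'$ moves it by at most $\ell^{-1/2}$, and the image lies in $(1+\ell^{-1/2})\mathcal C$. By symmetry in $W$ and $W'$,
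\begin{equation}\label{net}
|h_W(u)-h_{W'}(u)|\le2|u|/\sqrt\ell\qquad\forall u\in\R^n .
\end{equation}
The projections lie in the unit ball of a normed space of dimension $\ell^2$. They therefore contain a $1/\ell$-net with at most $(3\ell)^{\ell^2}\le e^{4m}$ elements.

For fixed $W'$, the average $\frac1m\sum_k\tilde h_{W'}(u_k,u_k')$ is an $m^{-1/2}$-Lipschitz function of the Gaussian data. By Gaussian concentration, it falls more than $4$ below its mean with probability at most $e^{-8m}$. The probability that this happens for some element of the net is at most $e^{-4m}<1/4$. Fix pairs for which it does not happen and for which the three events above hold.

Given any $W$, choose a nearby $W'$ in the net. By \eqref{net} and the third event, passing from $W$ to $W'$ changes $\E h_W(G)$ by at most $2$ and the average of $\tilde h_W$ by at most $16$. Together with \eqref{rotation}, this gives
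\[
\E h_W(G)\le2+\pi+4+16+\frac1m\sum_k\tilde h_W(u_k,u_k'),
\]
and (2) follows.\hfill$\square$

\end{document}
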